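# Minimal Riesz Energy Points Are Equally Spaced: Deterministic Assignment of Hidden Parameters for Every Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning through deterministic assignment of hidden parameters (LtDaHP) fixes the inner weights of a network at minimal Riesz energy points of a sphere, on the premise that such points are equally spaced. For the critical exponent and for most long-range exponents, this premise is itself a long-standing open problem. We prove it in every dimension $d\ge2$ and for every exponent $\tau\ge0$: the separation and the covering radius of $N$ minimal $\tau$-energy points on $\mathbb S^d$ both have order $N^{-1/d}$. We also show that the cap discrepancy is $O(N^{-1/d})$ for $0\le\tau\le d-1$. The endpoint $\tau=d-1$ is a conjecture of Korevaar. As a consequence, the deterministic hidden layer approximates Sobolev classes at the optimal order for every $\tau$, whereas an i.i.d. hidden layer loses a logarithmic factor under every sampling law.

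## I. Introduction

A neural estimator has two kinds of parameters. The *hidden* ones select the features, and the *bright* ones combine the features linearly. Training both at once is a nonconvex problem. Two-stage schemes avoid it by fixing the hidden parameters first and then solving a least squares problem.

The usual first stage is a random draw [2]. This is learning through random assignment of hidden parameters (LtRaHP), and its quality depends on the draw. Fang, Lin and Xu [1] proposed LtDaHP, which takes minimal Riesz energy points of a sphere as inner weights. They obtained an almost optimal learning rate, and their experiments favoured the deterministic choice.

Two questions remain. Are minimal energy points really equally spaced? Is the resulting layer provably better than a random one? The first question is a basic problem in the theory of discrete energy [3]. A complete answer was known for short-range interactions. In the long-range case, most of the potential at a point comes from distant points. When $\tau<d-2$, the maximum principle behind the known separation theorems also fails.

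We answer the first question for all $\tau\ge0$. Our main tool is a local law, which holds from the size of the sphere down to the distance between neighbours. It needs only that no single point can be relocated with profit. The same law leads to a proof of Korevaar's discrepancy conjecture. We then answer the second question for worst-case approximation of Sobolev classes.

Section II describes the scheme and earlier work on Riesz points. Section III states and discusses the theorems, and Section IV concludes. All proofs are in the Appendix.

## II. FNN-Realization by Riesz Energy Points

### A. Motivations

Consider a feed-forward neural network (FNN) with activation $\phi(t)=t_+^k$, where $k\ge0$ is an integer and $k=0$ means the Heaviside function. By homogeneity, a weight and its threshold together form one point $\xi$ of the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. A hidden layer is then a configuration $\Xi=\{\xi_1,\dots,\xi_N\}$.

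Its separation, covering radius and discrepancy are
$$
q(\Xi)=\min_{i\ne j}|\xi_i-\xi_j|,\qquad
\rho(\Xi)=\max_{\xi\in\mathbb S^d}\min_j|\xi-\xi_j|,\qquad
\operatorname{disc}(\Xi)=\sup_E\Big|\frac{\#(\Xi\cap E)}N-\frac{|E|}{|\mathbb S^d|}\Big|,
$$
where $E$ runs over spherical caps. We say that configurations are *equally spaced* if $q$ and $\rho$ both have order $N^{-1/d}$. By volume comparison, neither order can be improved.

### B. Minimal Riesz energy points on the sphere

Let $k_\tau(x)=|x|^{-\tau}$ for $\tau>0$, and let $k_0(x)=-\log|x|$. A *minimizer* is an $N$-point configuration minimizing $\sum_{i\ne j}k_\tau(\xi_i-\xi_j)$. On $\mathbb S^2$, the exponent $\tau=0$ gives the points of Smale's seventh problem [4], and $\tau=1$ gives Thomson's problem.

Put $U_j(\xi)=\sum_{i\ne j}k_\tau(\xi-\xi_i)$. We call $\Xi$ *stable* if
$$
U_j(\xi_j)\le U_j(\xi)+1\qquad\text{for all } j \text{ and all } \xi\in\mathbb S^d. \tag{1}
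$$
Every minimizer is stable. To our knowledge, the best previous separation bounds for minimizers were as follows.

| Exponent | Lower bound for $q(\Xi)$ |
|---|---|
| $\tau>d$ | $cN^{-1/d}$ [5] |
| $\tau=d$ | $c(N\log N)^{-1/d}$ [5] |
| $d-2\le\tau<d$ | $cN^{-1/d}$ [8]–[11] |
| $0<\tau<d-2$ | $cN^{-1/(\tau+2)}$ [6] |

Optimal covering was known for $\tau>d$ [6], [7] and for special exponents, such as $\tau=d-1$ [8]. Local laws for Coulomb and Riesz gases in Euclidean space are available within the range $d-2\le\tau<d$ [15]–[17]. In our normalization, the scheme of [1] uses $\tau\ge d$, so it includes the unresolved critical exponent.

### C. The scheme

Let samples $\mathbf z=\{(z_i,y_i)\}_{i=1}^m\subset\mathbb S^d\times[-1,1]$, a width $N$ and an exponent $\tau\ge0$ be given.

*Stage 1.* Choose a stable configuration $\Xi$, and set $\mathcal H_\Xi=\operatorname{span}\{z\mapsto\phi(\xi_j\cdot z):1\le j\le N\}$.

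*Stage 2.* Compute a least squares fit in $\mathcal H_\Xi$, and let $f_{\mathbf z}$ be its truncation to $[-1,1]$.

Stage 1 does not require a global minimizer. If (1) fails, relocating $\xi_j$ lowers the energy by more than $2$. From a well separated start, polynomially many such moves therefore reach a stable configuration.

## III. Theoretical Assessment

### A. The learning setting

The samples are i.i.d., and the input law $\mathsf P$ has a bounded density on $\mathbb S^d$. Write $f^*(z)=\mathbf E[y\mid z]$.

Let $\mathcal F^\alpha$ be the set of $f$ in the unit ball of the Sobolev space $H^\alpha(\mathbb S^d)$ with $f(-z)=(-1)^{k+1}f(z)$. The parity is no restriction for inputs from a Euclidean ball, because $x\mapsto(x,1)/|(x,1)|$ maps the ball into an open hemisphere. Define
$$
e_\alpha(\Xi)=\sup_{f\in\mathcal F^\alpha}\ \inf_{g\in\mathcal H_\Xi}\|f-g\|_{L^2(\mathbb S^d)}.
$$

### B. Main results

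Throughout, $d\ge2$ and $N\ge2$. The positive constants in Theorems 1 and 2 depend only on $d$ and $\tau$.

**Theorem 1.** *For every $\tau\ge0$, every stable configuration satisfies*
$$
q(\Xi)\ge cN^{-1/d}\qquad\text{and}\qquad\rho(\Xi)\le CN^{-1/d}.
$$

**Theorem 2.**

1. *If $0\le\tau<d-1$ and $\Xi$ is stable, then $\operatorname{disc}(\Xi)\le CN^{-1/d}$.*
2. *If $\tau=d-1$ and $\Xi$ is a minimizer, then $\operatorname{disc}(\Xi)\le CN^{-1/d}$.*
3. *If $d-1<\tau<d$ and $\Xi$ is stable, then $\operatorname{disc}(\Xi)\le CN^{-(d-\tau)/d}$.*

**Theorem 3.** *Let $0<\alpha\le(d+2k+1)/2$.*

1. *For every $\tau\ge0$, stable configurations satisfy $e_\alpha(\Xi)\asymp N^{-\alpha/d}$, and no $N$-point layer has a smaller order. If $f^*\in\mathcal F^\alpha$, $m\ge2$ and $N=\lceil m^{d/(2\alpha+d)}\rceil$, then*
$$
\mathbf E\|f_{\mathbf z}-f^*\|^2_{L^2(\mathsf P)}\le Cm^{-2\alpha/(2\alpha+d)}\log m.
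$$
2. *Let $\Xi$ consist of $N$ i.i.d. points from any law, which may depend on $N$. For large $N$, with probability at least $1-N^{-1/2}$,*
$$
e_\alpha(\Xi)\ge c\,(\log N/N)^{\alpha/d}.
$$

*The constants depend only on $d,k,\alpha,\tau$ and the density bound for $\mathsf P$.*

### C. Remarks

*1) On the discrepancy.* Theorem 2(2) was conjectured by Korevaar [12]. Götz [13] proved it with an extra factor $\log N$. For general $\tau$, Marzo and Mas [14] obtained the decay exponent $2/(d(d-\tau+1))$ when $\tau\le d-2$, and $2(d-\tau)/(d(d-\tau+4))$ when $d-2<\tau<d$. Theorem 2 improves both. For Smale's points it replaces Wolff's bound $N^{-1/3}$, presented in [14], by $N^{-1/2}$.

*2) On deterministic and random assignment.* Liu, Mao and Xu [20] bounded $e_\alpha$ in terms of the covering radius. Theorem 3(1) combines their bound with Theorem 1. Theorem 3(2) shows that the logarithm in their estimate for random layers is necessary for the class as a whole. A similar loss is known for random sampling nodes [23]. The bad target in Theorem 3(2) depends on the draw.

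*3) On why the points are equally spaced.* Stability says that the potential lies above a nearly constant obstacle, and that each point essentially touches this obstacle. The gap between potential and obstacle is nonnegative, so its local averages control the local fluctuations of the points. A localized energy identity controls the same averages by the *square* of the fluctuations. This lets a bound pass from each scale to the next without loss.

*4) On the origin of the methods.* Descent through scales and cut-and-paste comparison are used in [15]–[18]. The decomposition of a kernel into positive definite pieces follows Fefferman, de la Llave, Hainzl and Seiringer; see [19]. Our localization is a form of the IMS formula. Part F of the Appendix uses the classical idea that the stress of a minimizer balances the force on it.

## IV. Conclusions

We have established three facts.

- Minimal Riesz energy points are equally spaced for every $\tau\ge0$.
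- Their cap discrepancy is $O(N^{-1/d})$ up to and including Korevaar's exponent.
- As hidden parameters, they attain the optimal worst-case approximation order, which no i.i.d. assignment attains.

**Remark 1.** We do not claim that Theorem 2 is sharp for caps. The best configurations have discrepancy close to $N^{-1/2-1/(2d)}$, and we do not know whether minimizers do.

**Remark 2.** Our constants depend on $d$. The regime in which the dimension grows with the width needs different arguments.

## Appendix: Proofs of Theorems 1–3

The proof has seven parts. Parts A–C establish the local law for $\tau<d$, and Part D derives its geometric consequences. Part E treats $\tau\ge d$. Part F proves Korevaar's conjecture, and Part G proves Theorem 3.

We assume that $N$ is large. For bounded $N$, condition (1) bounds $U_j(\xi_j)$, and Theorems 1 and 2 are immediate.

### A. Scale decomposition and the obstacle

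Let $0\le\tau<d$ and $\beta=d-\tau$. Dilate the sphere to $M=\Lambda\mathbb S^d$, where $\Lambda\asymp N^{1/d}$ is chosen so that the surface measure $\sigma$ of $M$ has mass $N$. Put
$$
x_j=\Lambda\xi_j,\quad X=\{x_j\},\quad \mu=\sum_j\delta_{x_j},\quad \nu=\mu-\sigma,\quad B(z,r)=\{x\in M:|x-z|<r\}.
$$
Convolutions are taken in $\mathbb R^{d+1}$. We often use that $\nu(M)=0$, and that a radial kernel convolved with $\sigma$ is constant on $M$.

Let $G$ be the self-convolution of a nonnegative radial $C_c^\infty$ function, chosen so that $G(0)=1$ and $G$ is supported in the open unit ball. Then $G_r=G(\cdot/r)$ is nonnegative and positive definite. Define
$$
K^{<R}=\int_0^R r^{-\tau}G_r\frac{dr}r,\qquad K^{>R}=\int_R^\infty r^{-\tau}(G_r-1)\frac{dr}r,\qquad K=K^{<1}+K^{>1}.
$$
By scaling, $K^{<R}+K^{>R}$ equals a fixed positive multiple of $k_\tau$ plus a constant. The kernel $K^{<1}$ is nonnegative, is integrable on $M$ with bounded integral, and tends to infinity at $0$. Also $K^{>R}(0)=0$.

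Put $h=K*\nu$, $h^{<R}=K^{<R}*\nu$ and $h^{>R}=K^{>R}*\nu$, so that $h=h^{<R}+h^{>R}$. Let $\lambda_j$ be the value of $h-K(\cdot-x_j)$ at $x_j$. By (1), for some constant $C_0$,
$$
h(y)\ge\lambda_j+K(y-x_j)-C_0\qquad(y\in M).
$$
Define the obstacle and the gap by
$$
g(y)=\max_j\{\lambda_j+K^{>1}(y-x_j)\}-C_0,\qquad H=h-g.
$$
Let $\omega(r)=1$ if $\tau>0$, and $\omega(r)=\log(e+r)$ if $\tau=0$. The kernel $K^{>1}$ is bounded in the first case and equals $-\log(1+|x|)+O(1)$ in the second. Hence
$$
H\ge0,\qquad \lambda_j\le g(x_j)+C_0,\qquad |g(x)-g(y)|\le C\omega(|x-y|). \tag{2}
$$

### B. Fluctuations are controlled by the gap

An *$r$-bump at $z\in M$* is a smooth function $\psi$ on $\mathbb R^{d+1}$ that vanishes on $M\setminus B(z,r)$ and satisfies $|\partial^\gamma\psi|\le r^{-|\gamma|}$ on $M$ for $|\gamma|\le2d+2$. Let $\Delta(r)$ be the supremum of $|\int\psi\,d\nu|$ over all $r$-bumps.

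Suppose that a function satisfies these derivative bounds and that $n$ balls of radius $r$ cover its support in $M$. A partition of unity splits it into $O(n)$ bounded multiples of $r$-bumps. We use this splitting without further comment. In particular, $\Delta(r)\le C\Delta(\Lambda)$ for $r\ge\Lambda$.

**Lemma 1.** *Let $\psi$ be an $r$-bump at $z$, with $r\le\Lambda$. There is $u\in C^1(M)$ with $\int u\,d\sigma=0$ and $\int\psi\,d\nu=\int uh\,d\sigma$, such that*
$$
|u(y)|+r|\nabla u(y)|\le Cr^{-\beta}(1+|y-z|/r)^{-d-\beta}. \tag{3}
$$

*Proof.* Project stereographically from $-z$ onto the tangent plane at $z$. If $x,y$ correspond to $p,p'\in\mathbb R^d$, then
$$
|x-y|=a(p)a(p')|p-p'|,\qquad d\sigma=a^{2d}dp,\qquad a(p)=(1+|p|^2/4\Lambda^2)^{-1/2}.
$$
The function $f=a^\tau\psi$ is supported in $|p|\le2r$, and $|\partial^\gamma f|\le Cr^{-|\gamma|}$ for $|\gamma|\le2d+2$. Set $v=(-\nabla^2)^{\beta/2}f$ and $u_0=a^{-d-\beta}v$.

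Fourier inversion gives $|v|+r|\nabla v|\le Cr^{-\beta}$. This proves (3) for $u_0$ where $|p'|\le4r$. Outside the support of $f$ we have $v=c_\beta|\cdot|^{-d-\beta}*f$, with $c_\beta=0$ if $\beta$ is an even integer. Thus, for $|p'|\ge4r$,
$$
u_0(y)=c_\beta\int|x-y|^{-d-\beta}\psi(x)\,d\sigma(x).
$$
In this region $|y-z|\ge4r/\sqrt5$. So (3) holds there too, and $u_0$ is smooth at $-z$.

If $\tau>0$, Riesz inversion [26, Ch. V] gives $|\cdot|^{-\tau}*v=cf$ with $c>0$. On the sphere this reads $k_\tau*(u_0\sigma)=c\psi$. Integrating over $M$ shows that the mean of $u_0$ is $O(r^d\Lambda^{-d-\beta})$. Subtracting this mean preserves (3).

If $\tau=0$, then $\int u_0\,d\sigma=\int v\,dp=0$ and $(-\log|\cdot|)*v=cf$. Hence $k_0*(u_0\sigma)=c\psi+\text{const}$.

In both cases we obtain $u$ of mean zero with $K*(u\sigma)=\psi+\text{const}$. Integrate this against $\nu$. ∎

Define
$$
P_r(z)=\omega(r)+r^{-d}\int(1+|y-z|/r)^{-d-\beta}H(y)\,d\sigma(y).
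$$
Moving $z$ by $O(r)$ changes $P_r(z)$ by a bounded factor. In Lemma 1 we may replace $h$ by $H+g-g(z)$. With (2), this gives
$$
\Big|\int\psi\,d\nu\Big|\le Cr^\tau P_r(z),\qquad \mu(B(z,r))\le Cr^d\big(1+r^{-\beta}P_r(z)\big). \tag{4}
$$
The second bound follows from the first by majorizing the indicator of the ball.

### C. The local law

**Proposition 1.** *For $1\le r\le\Lambda$ we have $P_r\le C\omega(r)$ on $M$. Consequently,*
$$
\Delta(r)\le Cr^\tau\omega(r)\qquad(r\ge1). \tag{5}
$$

*Proof.* For $1\le L\le\Lambda$, put
$$
A=A(L)=\omega(L)+\sup_zL^{-d}\int_{B(z,L)}H\,d\sigma.
$$
Cover larger balls by balls of radius $L$ and sum over dyadic annuli. This gives
$$
\begin{aligned}
&P_r\le C(L/r)^dA,\qquad \int_{B(z,5L)}P_r\,d\sigma\le CL^dA &&(1\le r\le L),\\
&P_r\le CA+\omega(r)&&(L\le r\le\Lambda),
\end{aligned} \tag{6}
$$
where the integral bound also uses Fubini's theorem.

Fix $\eta\in(0,1/2)$ and assume $\ell:=\eta L\ge1$. Fix $z\in M$. By (4) and (6),
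$$
\Delta(r)\le C_\eta r^\tau(r/L)^{1/2}A\quad(r\ge\ell),\qquad
n:=(\mu+\sigma)(B(z,3L))\le CL^d(1+L^{-\beta}A). \tag{7}
$$

*Localization.* Let $0\le\chi\le1$ be a standard cutoff in $\mathbb R^{d+1}$, equal to $1$ within distance $L$ of $z$ and to $0$ beyond distance $2L$. Put $w=\chi^2$. By the definition of $\lambda_j$,
$$
\sum_jw(x_j)\lambda_j-\int wh\,d\sigma
=\iint_{x\ne y}w(x)K^{<1}(x-y)\,d\nu\,d\nu+\int wh^{>1}\,d\nu. \tag{8}
$$
In the double integral, the $\mu\otimes\mu$ and $\sigma\otimes\sigma$ terms are nonnegative, and the mixed terms are at least $-Cn$. Subtract $g(z)\int w\,d\nu$ from both sides and use (2). We obtain
$$
\int wH\,d\sigma\le C\omega(L)n-\int_1^\ell r^{-\tau}Q_r\frac{dr}r-\int wF\,d\nu, \tag{9}
$$
where $Q_r=\int w\,(G_r*\nu)\,d\nu$ and $F=h^{>\ell}-g(z)$.

*Scales below $\ell$.* Put
$$
b(x,y)=\tfrac12(\chi(x)-\chi(y))^2G_r(x-y),\qquad \theta(x)=\int b(x,y)\,d\nu(y).
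$$
Symmetrization and positive definiteness give
$$
Q_r=\iint\chi(x)\chi(y)G_r(x-y)\,d\nu\,d\nu+\int\theta\,d\nu\ \ge\ \int\theta\,d\nu.
$$
The function $\theta$ vanishes outside $B(z,3L)$. Write $D=r^{-\beta}P_r$. Since $b(x,\cdot)$ is $C(r/L)^2$ times an $r$-bump, (4) gives $|\theta|\le C(r/L)^2r^dD$. Since $b\ge0$, we also have $\theta\ge-C(r/L)^2r^d$. Therefore
$$
Q_r\ge-C(r/L)^2r^d\Big(\int_{B(z,3L)}\min(1,D)\,d\mu+\int_{B(z,3L)}D\,d\sigma\Big).
$$
Cover $B(z,3L)$ by balls of radius $r$ with bounded overlap. By (4), each has $\mu$-mass at most $Cr^d(1+D)$, with $D$ evaluated anywhere in that ball. As $(1+D)\min(1,D)\le2D$, the first integral is at most $C\int_{B(z,5L)}D\,d\sigma$.

Now (6) yields $r^{-\tau}Q_r\ge-C(r/L)^2L^dA$. So the middle term of (9) is at most $C\eta^2L^dA$.

*Scales above $\ell$.* For $1\le|\gamma|\le2d+2$, (7) gives, on $M$,
$$
|\partial^\gamma F|\le C\int_\ell^\infty r^{-\tau-|\gamma|}\Delta(r)\frac{dr}r\le C_\eta L^{-|\gamma|}A.
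$$
To bound $F$ itself, write $F=H+g-g(z)-h^{<\ell}$. By (4), (6) and (7),
$$
\int_{B(z,L)}|h^{<\ell}|\,d\sigma\le Cn+C\int_1^\ell\int_{B(z,L)}P_r\,d\sigma\,\frac{dr}r\le CL^dA\log L.
$$
Thus the mean of $|F|$ on $B(z,L)$ is at most $CA\log L$. With the gradient bound, $|F|\le C_\eta A\log L$ on $B(z,2L)$. So $wF$ is $C_\eta A\log L$ times a $2L$-bump, and (7) gives
$$
\Big|\int wF\,d\nu\Big|\le C_\eta L^\tau A^2\log L.
$$

*Descent.* Insert these bounds into (9) and take the supremum over $z$. Then fix $\eta$ so small that the term $C\eta^2A$ can be absorbed. Since $\omega(L)\le A$, we get
$$
A(L)\le C_1\omega(L)+C_1L^{-\beta}(\log L)\,A(L)^2\qquad(1/\eta\le L\le\Lambda). \tag{10}
$$

To start the descent, take $w=1$ in (8). The last term of (8) is then nonnegative, by positive definiteness. So (2) gives $\int H\,d\sigma\le C\omega(\Lambda)N$. After enlarging $C_1$, we have $A(\Lambda)\le2C_1\omega(\Lambda)$.

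Suppose that $A(2L)\le2C_1\omega(2L)$. Then $A(L)\le2^dA(2L)\le C\omega(L)$. If $L$ exceeds a constant $L_0$, inequality (10) improves this to $A(L)\le2C_1\omega(L)$. Repeated halving therefore bounds $A$ at a scale of order one, and hence $A(1)\le C$. The proposition follows from (6) with $L=1$, and from (4). ∎

### D. Spacing and discrepancy for $\tau<d$

*Covering.* Suppose that $B(z,r)$ contains no point of $X$, where $1\le r\le\Lambda$. Testing (5) with $G_r(\cdot-z)$ gives $r^d\le Cr^\tau\omega(r)$. Hence $r\le C$.

*Separation.* By (5), $|\nabla h^{>1}|\le C\int_1^\infty\omega(r)r^{-2}dr\le C$ on $M$. Moreover $h^{>1}\ge g-K^{<1}*\mu$. The integral of $K^{<1}*\mu$ over $B(x_j,1)$ is at most $C\mu(B(x_j,2))\le C$. Averaging over $B(x_j,1)$ gives
$$
h^{>1}(x_j)\ge g(x_j)-C\ge\lambda_j-C.
$$
On the other hand,
$$
\lambda_j=\sum_{i\ne j}K^{<1}(x_j-x_i)-K^{<1}*\sigma+h^{>1}(x_j).
$$
So the sum is bounded, which forces $|x_i-x_j|\ge c$. Rescaling proves Theorem 1 for $\tau<d$.

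**Lemma 2.** *For any $N$-point configuration, any cap $E$ and any $r$-bump $\psi$ with $r\ge1$,*
$$
\Big|\int_E\psi\,d\nu\Big|\le Cr^{d-1}\Big(1+\sum_{\ell=1,2,4,\dots;\ \ell\le r}\ell^{1-d}\Delta(\ell)\Big).
$$

*Proof.* By mollification, choose $0\le\theta_\ell\le1$ equal to $1$ on $E$ and to $0$ at distance $3\ell$ or more from $E$, with $|\partial^\gamma\theta_\ell|\le C\ell^{-|\gamma|}$. Let $\ell_0$ be the largest $\ell$ in the sum. Then
$$
1_E\psi=\psi\theta_{\ell_0}+\sum_{\ell<\ell_0}\psi(\theta_\ell-\theta_{2\ell})+\psi(1_E-\theta_1).
$$
The first term contributes at most $C\Delta(\ell_0)$. The term with index $\ell$ is supported within $6\ell$ of $\partial E$, so it splits into $O((r/\ell)^{d-1})$ multiples of $\ell$-bumps. The last term is supported in $O(r^{d-1})$ unit balls, each of $|\nu|$-mass at most $C(1+\Delta(1))$. ∎

Take $\psi=1$ and $r=3\Lambda$, insert (5), and divide by $N\asymp\Lambda^d$. This proves parts 1 and 3 of Theorem 2.

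### E. The exponents $\tau\ge d$

In this part we work on the unit sphere. Put $\delta=N^{-1/d}$ and $U=\sum_ik_\tau(\cdot-\xi_i)$.

*The case $\tau>d$.* The known argument [5], [7] applies to stable configurations. Averaging outside the caps of radius $c\delta$ about the $\xi_i$ gives $\min U\le C\delta^{-\tau}$. Then (1) gives separation.

Some pair of points lies within distance $C\delta$, so (1) also gives $U\ge c\delta^{-\tau}$ everywhere. By separation, $U\le CR^{d-\tau}\delta^{-\tau}$ at distance $R\delta$ from $\Xi$, for $R\ge1$. Hence $R\le C$.

*The case $\tau=d$.* Let $T_t=e^{-t\mathcal L}$ be the Poisson semigroup, where $\mathcal L$ multiplies spherical harmonics of degree $l$ by $l$. Its kernel with respect to normalized surface measure is
$$
p_t(\xi,\xi')=\frac{1-e^{-2t}}{\big((1-e^{-t})^2+e^{-t}|\xi-\xi'|^2\big)^{(d+1)/2}}.
$$
For $t\le1$ we have
$$
p_t\asymp t\,(t+|\xi-\xi'|)^{-d-1},\qquad |\nabla^jp_t|\le Ct^{-j}p_t\ \ (j\le2),\qquad |\partial_tp_t|\le Cp_t/t.
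$$
For $t\ge1$, the kernel and its spatial derivatives are bounded.

Let $a(t)=e^{-td/2}/(1-e^{-t})$. The substitution $b=2\sinh(t/2)$ gives
$$
\int_0^\infty a(t)p_t(\xi,\xi')\,dt=2\int_0^\infty\frac{db}{(b^2+|\xi-\xi'|^2)^{(d+1)/2}}=c_d|\xi-\xi'|^{-d}.
$$
Put $D_t=N^{-1}\sum_ip_t(\cdot,\xi_i)$ and $V=\int_\delta^\infty a(t)D_t\,dt$. Then $D_\delta=\Psi(\mathcal L)V$, where
$$
\frac1{\Psi(l)}=\int_0^\infty a(\delta+t)e^{-lt}dt=\sum_{n\ge0}\frac{e^{-\delta(n+d/2)}}{l+n+d/2}.
$$
This is a Stieltjes function of $l$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [25, Thm. 7.3]. Hence
$$
\Psi(l)=\Psi(0)+b_0l+\int_0^\infty(1-e^{-lt})\,\Pi(dt),
$$
with $b_0\ge0$ and a measure $\Pi\ge0$ that integrates $\min(1,t)$. Since $V$ is smooth,
$$
D_\delta=\Psi(0)V+b_0\mathcal LV+\int_0^\infty(V-T_tV)\,\Pi(dt). \tag{11}
$$
Taking means gives $\Psi(0)\bar V=1$, where $\bar V$ is the mean of $V$. Each $T_t$ is an averaging operator. So (11) shows that $D_\delta\le1$ at a minimum point of $V$, and that $D_\delta\ge1$ at a maximum point.

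Let $y$ be a minimum point. Within distance $\delta$ of $y$, we have $D_t\le Ct/\delta$ for $\delta\le t\le1$. So the Hessian of $V$ is $O(\delta^{-2})$ there. As $\nabla V(y)=0$, it follows that $V\le\min V+C$ on this cap.

Since $D_\delta(y)\le1$, only $O(1)$ points of $\Xi$ lie within $2\delta$ of $y$. Choose $y'$ within $\delta$ of $y$ and at distance at least $c\delta$ from $\Xi$. Then
$$
\int_0^\delta a(t)D_t(y')\,dt\le CD_\delta(y')\le C,
$$
so $c_dU(y')/N\le\min V+C$. Apply (1) with $\xi=y'$. The contribution of $\xi_j$ to $V(\xi_j)$ is $O(1)$, and we obtain
$$
\frac1N\sum_{i\ne j}\int_0^\delta a(t)p_t(\xi_i,\xi_j)\,dt+\big(V(\xi_j)-\min V\big)\le C. \tag{12}
$$
When $|\xi_i-\xi_j|\le\delta$, the integral is at least $c|\xi_i-\xi_j|^{-d}$. This proves separation.

Separation gives $D_t\le C$ for $t\ge\delta$, and hence $|\nabla V|\le C/\delta$. It also gives a tail bound: for $\delta\le t\le1$, points farther than $Rt$ from $\xi$ contribute at most $C/R$ to $D_t(\xi)$. So a maximum point of $V$ lies within $C\delta$ of some $\xi_j$. By (12), $\max V-\min V\le C$.

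For $s\le1$, the following bounds hold for operator norms on $L^\infty$:
$$
\|\mathcal LT_s\|\le C/s,\qquad \|(I-T_t)T_s\|\le C(1-e^{-t/s}).
$$
Applying $T_s$ to (11) therefore gives, for $2\delta\le s\le1$,
$$
\|D_{\delta+s}-1\|_\infty\le C\Psi(1/s)\,\|V-\bar V\|_\infty\le \frac{C}{\log(s/\delta)}.
$$
Take $s$ to be a large constant multiple of $\delta$. Then $D_{\delta+s}\ge1/2$ everywhere, and the tail bound gives $\rho(\Xi)\le C\delta$. This completes the proof of Theorem 1. ∎

### F. Korevaar's conjecture

Return to $M$. Let $\tau=d-1$, and let $X$ be a minimizer. By Lemma 2, it suffices to improve (5) to
$$
\Delta(\varrho)\le C\varrho^{\,d-1-1/122}\qquad(1\le\varrho\le\Lambda). \tag{13}
$$

Call an $N$-point set $Y\subset M$ *regular* if it is $c$-separated and satisfies (5), with constants depending only on $d$. Thus $X$ is regular. We write $\mu_Y,\nu_Y$ for the measures associated with $Y$.

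Let $R$ be large, with $R^{10}\le\Lambda$, and put
$$
L=R^4,\qquad s=R^7,\qquad r=R^{10},\qquad \varepsilon=R^{-1}\log^2R,\qquad \kappa=K^{<R}.
$$
For $y\in Y$, let $e_Y(y)=\sum_{y'\in Y\setminus\{y\}}\kappa(y-y')$. By separation, both $e_Y(y)$ and $\sum_{y'\ne y}|y-y'|\,|\nabla\kappa(y-y')|$ are $O(R)$.

**Step 1: the short-range energy is locally minimal.** We claim that for regular $Y$ and $B=B(z,L)$,
$$
\sum_{X\cap B}e_X\le\sum_{Y\cap B}e_Y+C\varepsilon L^d. \tag{14}
$$

Let $W=C'\log R$ and $B'=B(z,L-W)$. By Lemma 2,
$$
\#(X\cap B)-\#(Y\cap B')=\sigma(B\setminus B')+O(L^{d-1}\log R).
$$
For large $C'$, this number lies between $0$ and $2\sigma(B\setminus B')$. Choose a $c$-separated set $Z$ with that many points in $B(z,L-1)\setminus B(z,L-W+1)$. Then
$$
X'=(X\setminus B)\cup(Y\cap B')\cup Z
$$
is a separated $N$-point set.

The measure
$$
\zeta=\mu_{X'}-\mu=\nu_Y|_{B'}-\nu|_B+\mu_Z-\sigma|_{B\setminus B'}
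$$
has mass zero and is carried by $B$. By Lemma 2, every $t$-bump $\psi$ with $t\ge R$ satisfies
$$
\Big|\int\psi\,d\zeta\Big|\le C\min(t,L)^{d-1}\log R.
$$

Up to a constant, the $K$-energy of any $N$-point set $Y$ is $\sum_Ye_Y+\iint K^{>R}d\nu_Yd\nu_Y$. When $X$ is replaced by $X'$, the first part changes by
$$
\sum_{Y\cap B}e_Y-\sum_{X\cap B}e_X+O(L^{d-1}R^2).
$$
The error comes from the points within $O(R)$ of $\partial B$. The second part changes by
$$
\int_R^\infty\int f_t\,d\zeta\,\frac{dt}t,\qquad f_t=t^{-\tau}G_t*(2\nu+\zeta).
$$
We have $|\partial^\gamma f_t|\le Ct^{-|\gamma|}\log R$. For $t\le L$, split $f_t$ near $B$ into $O((L/t)^d)$ bumps. For $t>L$, subtract $f_t(z)$ and cut off at scale $L$. In both cases,
$$
\Big|\int f_t\,d\zeta\Big|\le CL^dt^{-1}\log^2R.
$$
So the second part changes by $O(\varepsilon L^d)$. Minimality of $X$ gives (14).

Let $\bar e=\sup_z\sigma(B)^{-1}\sum_{X\cap B(z,L)}e_X=O(R)$. Rotations preserve regularity, so (14) also compares balls with different centres.

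From now on, $w\ge0$ denotes a bounded multiple of a $Cs$-bump. Average over the centre of the ball with weight $w$. Replacing the mean of $w$ over $B(y,L)$ by $w(y)$ costs $O(s^dRL/s)$ in total. We obtain, for every regular $Y$,
$$
\sum_Ywe_Y\ge\bar e\int w\,d\sigma-C\varepsilon s^d,\qquad
\sum_Xwe_X=\bar e\int w\,d\sigma+O(\varepsilon s^d). \tag{15}
$$

**Step 2: the stress is nearly a constant pressure.** For a vector field $v$, define
$$
\mathcal V(w,v)=\sum_{i\ne j}w(x_i)\,\big(v(x_i)-v(x_j)\big)\cdot\nabla\kappa(x_i-x_j).
$$

*Shear.* Let $\mathbf n$ be a unit vector, and let $S$ be symmetric and traceless, with $S\mathbf n=0$ and $\|S\|\le1$. The field
$$
v_S(x)=\Lambda^{-1}\big[(x\cdot\mathbf n)Sx-(x\cdot Sx)\mathbf n\big]
$$
is divergence free and tangent to all spheres about $0$. Also $Dv_S(\Lambda\mathbf n)=S$. Its flow $\Phi_t$ preserves $\sigma$, and $|D^j\Phi_t|\le C\Lambda^{1-j}$ near $M$ for $|t|\le1$. Hence $\Phi_tX$ is regular.

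Put $f(t)=\sum_iw(x_i)\,e_{\Phi_tX}(\Phi_tx_i)$, so that $f'(0)=\mathcal V(w,v_S)$. Applying (15) with the weights $w\circ\Phi_t^{-1}$ and $w$ gives $f(t)\ge f(0)-C\varepsilon s^d$.

To bound $f''$, note that for $1\le\ell\le R$,
$$
\sum_{j\ne i}G_\ell(\Phi_tx_i-\Phi_tx_j)=\int G_\ell(\Phi_tx_i-\Phi_ty)\,d\nu(y)+\text{a constant independent of }t.
$$
The second $t$-derivative of the integrand is a bounded multiple of a $C\ell$-bump. By (5), its integral is $O(\ell^\tau)$. The part $K^{<1}$ of $\kappa$ contributes $O(1)$ for each $i$, by separation. So $|f''|\le Cs^d\log R$.

Taking $t=\pm(\varepsilon/\log R)^{1/2}$, and using linearity in $S$, we obtain
$$
|\mathcal V(w,v_S)|\le C\|S\|\,s^dR^{-1/3}. \tag{16}
$$

*Dilation.* Integration by parts in the scale gives $x\cdot\nabla\kappa=-\tau\kappa-R^{-\tau}G_R$. The first term is handled by (15). For the second, let $c_R=G_R*\sigma\asymp R^d$. Then
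$$
\sum_{i\ne j}w(x_i)G_R(x_i-x_j)=(c_R-1)\int w\,d\mu+\int w\,(G_R*\nu)\,d\nu+\int G_R*(w\sigma)\,d\nu.
$$
By (5), $\int w\,d\mu=\int w\,d\sigma+O(s^{d-1})$, and the middle term is $O((s/R)^dR^{2\tau})$. Since $G_R*(w\sigma)=c_Rw+O(R^{d+1}/s)$, the last term is $O(R^{d+1}s^{d-1})$. So there is a number $p=O(R)$, independent of $w$, with
$$
\mathcal V(w,\mathrm{id})=p\int w\,d\sigma+O(\varepsilon s^d). \tag{17}
$$

*A localized rotation.* Let $v(x)=G_r(x-z)\,\Omega x$, where $\Omega$ is antisymmetric and $\|\Omega\|\le1/\Lambda$. This field is tangent to $M$, and $|D^jv|\le Cr^{-j}$. Below, $\operatorname{div}$ is the divergence on $M$.

Take a partition of unity $\{w_a\}$ at scale $s$, with centres $z_a$. Let $S_a$ be the traceless symmetric part of the compression of $Dv(z_a)$ to the tangent space. Define $v_{S_a}$ with $\mathbf n=z_a/\Lambda$.

For $x,y\in B(z_a,2s)$, the component of $x-y$ along $\mathbf n$ is $O(s|x-y|/\Lambda)$. Taylor's formula therefore gives
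$$
(v(x)-v(y))\cdot(x-y)=\frac{\operatorname{div}v(z_a)}d|x-y|^2+\big(v_{S_a}(x)-v_{S_a}(y)\big)\cdot(x-y)+O\big(sr^{-2}|x-y|^2\big).
$$
Since $\nabla\kappa(x-y)$ is parallel to $x-y$, (16) and (17) yield
$$
\mathcal V(w_a,v)=\frac pd\int w_a\operatorname{div}v\,d\sigma+O\big(s^dr^{-1}(R^{-1/3}+Rs/r)\big).
$$
Only $O((r/s)^d)$ indices $a$ contribute, and $\int\operatorname{div}v\,d\sigma=0$. Hence
$$
|\mathcal V(1,v)|\le Cr^{d-1}R^{-1/3}. \tag{18}
$$

**Step 3: force balance.** Put $b(x,y)=(v(x)-v(y))\cdot\nabla K^{>R}(x-y)$. The derivative of the energy along $v$ vanishes, so $\mathcal V(1,v)+\iint b\,d\mu\,d\mu=0$. Substitute $\mu=\sigma+\nu$. Since $K^{>R}*\sigma$ is constant on $M$ and $v$ is tangent,
$$
2\int h^{>R}\operatorname{div}v\,d\sigma=\mathcal V(1,v)+\iint b\,d\nu\,d\nu. \tag{19}
$$

The last term equals $\int_R^\infty t^{-\tau}I_t\,dt/t$, where
$$
I_t=\iint(v(x)-v(y))\cdot\nabla G_t(x-y)\,d\nu\,d\nu.
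$$
For $t\le r$, the integrand has size $O(1/r)$ and is smooth at scale $t$. Applying (5) in $y$ and then in $x$ gives $|I_t|\le Cr^{-1}(r/t)^dt^{2\tau}$. For $t>r$,
$$
I_t=2\int v\cdot\nabla(G_t*\nu)\,d\nu=O(t^{\tau-1}r^\tau).
$$
Thus the last term of (19) is $O(r^{d-1}/R)$.

Next, $\kappa*((\operatorname{div}v)\sigma)=(\kappa*\sigma)\operatorname{div}v+O(R^2r^{-2})$, and $\kappa*\sigma=O(R)$. Integrating against $\nu$ gives
$$
\int h^{<R}\operatorname{div}v\,d\sigma=O(R^2r^{d-2}).
$$
Together with (18) and (19), this proves $|\int h\operatorname{div}v\,d\sigma|\le Cr^{d-1}R^{-1/3}$.

Write $\bar h_r=c_r^{-1}G_r*(h\sigma)$. Its derivative at $z$ in the direction $\Omega z$ is $-c_r^{-1}\int h\operatorname{div}v\,d\sigma$. Every unit tangent vector at $z$ has the form $\Omega z$. So the gradient along $M$ satisfies
$$
|\nabla\bar h_r|\le Cr^{-31/30}\qquad\text{for all large } r\le\Lambda. \tag{20}
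$$

**Step 4: conclusion.** For bounded $\varrho$, (13) follows from (5). Otherwise let $\psi$ be a $\varrho$-bump at $z$, take $u$ from Lemma 1, and put $r=\varrho^{60/61}$. With $\bar u_r$ defined like $\bar h_r$,
$$
\int\psi\,d\nu=\int(u-\bar u_r)(h-g(z))\,d\sigma+\int u\,\big(\bar h_r-\bar h_r(z)\big)\,d\sigma.
$$
By the gradient bound in (3) and Proposition 1, the first integral is $O((r/\varrho)\varrho^\tau)$.

The function $\bar h_r$ has bounded oscillation, by (2) and Proposition 1. With (20), this gives
$$
|\bar h_r(y)-\bar h_r(z)|\le C\min\big(1,\varrho^{-62/61}|y-z|\big)\le C\varrho^{-1/122}(|y-z|/\varrho)^{1/2}.
$$
Since $\beta=1$ in (3), the second integral is $O(\varrho^{\tau-1/122})$. This proves (13) and completes the proof of Theorem 2. ∎

### G. Proof of Theorem 3

We first show that every configuration satisfies
$$
c\,\rho(\Xi\cup-\Xi)^\alpha\le e_\alpha(\Xi)\le C\rho(\Xi)^\alpha. \tag{21}
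$$
The upper bound, for $\alpha\le s_0:=(d+2k+1)/2$, is the spherical approximation theorem of [20]; see also [21, eq. (1.6)].

For the lower bound, consider $\mathcal Tf(\xi)=\int\phi(\xi\cdot z)f(z)\,dz$. On harmonics of degree $l\equiv k+1\pmod2$, this operator multiplies by a number of modulus $\asymp(1+l)^{-s_0}$ [22, App. D.2]. It is therefore an isomorphism from $H^t$ onto $H^{t+s_0}$ on functions of that parity.

Let $\varrho=\rho(\Xi\cup-\Xi)/2$. Some antipodal pair of disjoint caps of radius $\varrho$ contains no point of $\Xi$. Put a rescaled standard bump in one cap and extend it with the required parity. The resulting function $\psi$ satisfies $\|\psi\|_{H^t}\asymp\varrho^{d/2-t}$ for $t\ge0$.

The function $f=\mathcal T^{-1}\psi$ is orthogonal to $\mathcal H_\Xi$, because $\psi(\xi_j)=0$ for all $j$. Also $\|f\|_{L^2}\ge c\varrho^\alpha\|f\|_{H^\alpha}$. This proves (21).

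By volume comparison, $\rho(\Xi\cup-\Xi)\ge cN^{-1/d}$ for every $\Xi$. So Theorem 1 and (21) give the approximation statements of part 1. For the learning bound we use [24, Thm. 11.3]: truncated least squares in a space $\mathcal H$ of dimension at most $N$ satisfies
$$
\mathbf E\|f_{\mathbf z}-f^*\|^2_{L^2(\mathsf P)}\le C\frac{N\log m}m+8\inf_{g\in\mathcal H}\|g-f^*\|^2_{L^2(\mathsf P)}.
$$
For $\mathcal H=\mathcal H_\Xi$, the infimum is $O(N^{-2\alpha/d})$. The stated choice of $N$ gives the rate.

For part 2, choose $n=\lceil10N/\log N\rceil$ disjoint antipodal pairs of caps of radius $cn^{-1/d}$. At least $n/2$ of these pairs have probability at most $2/n$ under the sampling law. Each such pair is empty with probability at least $(1-2/n)^N\ge N^{-2/5}$.

These events are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. By Chebyshev's inequality, the probability that none occurs is at most $2N^{2/5}/n\le N^{-1/2}$. The lower bound in (21) finishes the proof. ∎
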